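# On the uncapacitated plant location problem: the size of formulations for the covering inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncapacitated plant location polytope with $p$ plants and $d$ destinations has a linear formulation of size $O(pd\,2^p)$, obtained by enumerating the sets of open plants. We show that the base 2 is best possible as soon as $d/p\to\infty$, whatever auxiliary variables are used. The bound holds already for formulations that imply the covering inequalities of Cho, Johnson, Padberg and Rao up to an additive error of $1/2$. For this weaker requirement we also prove the converse: if $d/p$ is bounded, size $2^{(1-c)p}$ suffices for some $c>0$.

## 1. Introduction

The uncapacitated plant location problem asks which of $p$ plants should be opened, and how $d$ destinations should be assigned to them, at least total cost. Cho, Johnson, Padberg and Rao [6] studied it as a node-packing problem. They associated a valid inequality with a 0-1 plant-destination matrix through its covering number, and they found all facets for $p=3$. Further facets appear in [7, 9, 12].

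The hope behind this work is that linear inequalities can replace much of the enumeration in branch and bound. Enumeration itself yields a linear formulation, with one set of auxiliary variables for each of the $2^p$ sets of open plants [1]. We ask when some other formulation can be exponentially smaller.

Lower bounds on the size of formulations go back to Yannakakis [19], and exponential bounds to Fiorini et al. [11] and Rothvoss [18]. The argument of Kaibel and Weltge [15] gives $1.5^p$ when there is a destination for every pair of plants. Göös, Jain and Watson [13] obtained $2^{\Omega(n/\log n)}$ for node packing on $n$ nodes, and further exponential bounds, including semidefinite ones, appear in [16, 20]. As far as we know, none of these results gives the correct base for plant location or says how many destinations are needed to reach it.

Let $\kappa(p,d)$ be the least size of a formulation that contains all integer solutions and implies all covering inequalities of [6] up to an additive error of $1/2$. We prove that, for $d=d(p)$,
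$$\kappa(p,d)\ge 2^{(1-o(1))p}\quad\text{if and only if}\quad d/p\to\infty .$$
The lower bound applies in particular to the integer polytope. The upper bound is proved only for $\kappa$. The dependence on $d/p$ resembles the role of clause density in satisfiability [5], but no complexity assumption is involved here.

Several ingredients are borrowed. The upper bound uses forced variables as in [17] and sampling as in [8]. The lower bound uses the encoding of clauses from [10], the order of conditioning from [2], and the device of hiding violated parity constraints in a random block [18, 4, 13]. Two difficulties remain. No constant factor may be lost in the exponent. Moreover, with only $O(p)$ destinations, the assignment variables reveal information about the inequality being tested.

Section 2 fixes the notation and Section 3 proves the upper bound. Section 4 constructs the inequalities used for the lower bound. Section 5 reduces the problem to one block of constant size, and Section 6 completes the proof.

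## 2. Problem formulation and notation

Let $P=[p]=\{1,\dots,p\}$ and $D=[d]$. As in [6], $y_i=0$ means that plant $i$ is open. A *point* is a 0-1 solution of
$$\sum_i x_{ij}\le 1\quad(j\in D),\qquad x_{ij}+y_i\le 1\quad(i\in P,\ j\in D).$$
Plant $i$ *serves* $j$ if $x_{ij}=1$. Logarithms are to base 2. We use the following notation.

1) $L_I^{pd}$ is the convex hull of the points.

2) Let $I\subseteq P$ and $J\subseteq D$, and give each $j\in J$ a nonempty *list* $T_j\subseteq I$. Let $\beta$ be an integer not exceeding the least number of plants that meet all lists. The *covering inequality* is
$$\sum_{j\in J}\sum_{i\in T_j}x_{ij}+\sum_{i\in I}y_i\le |I|+|J|-\beta .$$
This is inequality (3.1) of [6]. Its slack is
$$\sigma(x,y)=\sum_{i\in I}(1-y_i)+\sum_{j\in J}\Big(1-\sum_{i\in T_j}x_{ij}\Big)-\beta .\tag{2.1}$$
It is valid because, for every $S\subseteq P$,
$$c(S):=|S\cap I|+|\{j\in J:T_j\cap S=\emptyset\}|\ge\beta .$$

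3) A *formulation* of a polyhedron $Q$ is a linear system, possibly with auxiliary variables, whose projection is $Q$. Its *size* is its number of inequalities. The least size is $\operatorname{xc}(Q)$.

4) $\kappa(p,d)$ is the minimum of $\operatorname{xc}(Q)$ over all polyhedra $Q\supseteq L_I^{pd}$ on which every slack (2.1) is at least $-1/2$.

Projection shows that $\kappa$ is nondecreasing in both arguments. For fixed $y$, the points span a product of simplices. Hence Balas' formulation of a union [1] gives
$$\kappa(p,d)\le \operatorname{xc}(L_I^{pd})=O(pd\,2^p).\tag{2.2}$$

We use the factorization theorem in the following form.

**Lemma 2.1** ([19, 3]). *Let $\kappa'$ be the least number of nonnegative functions on the points whose cone contains $\sigma+1/2$ for every covering inequality. Then $\kappa\le\kappa'\le\kappa+1$.*

**Remark 2.1.** In [6], the matrix of the lists must also be connected, have at least three rows and columns, and have a zero in each column. Our upper bound does not need these conditions, and the inequalities in our lower bound satisfy them.

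## 3. Formulations for the case of few destinations ($d\le Cp$)

**Theorem 3.1.** *For every $C\ge1$ there is $c_0>0$ such that $\kappa(p,d)\le 2^{(1-c_0)p}$ whenever $d\le Cp$ and $p$ is sufficiently large.*

By monotonicity and the prime number theorem, we may assume that $p=q^2$ with $q$ prime. Identify the plants with the plane $\mathbb Z_q^2$. Put $\eta=1/100$, take $L_0$ large in terms of $C$, and choose $L_1$ with $\sum_{L=L_0}^{L_1}\eta/L>4$. Put $\zeta=4^{-L_1}$. The integers in $[L_0,L_1]$ are the *levels*, and at level $L$ we write $\delta=2^{-L}$.

The *basic functions* are $1$, $x_{ij}$, $1-x_{ij}-y_i$ and $1-\sum_i x_{ij}$. For a given inequality, a set of points is *certified* if $\sigma$ agrees on it with a nonnegative combination of basic functions.

Let $B$ be a union of at least $\delta q/4$ parallel lines, and let $S$ denote the open set of a point. A *question* is a set of destinations. Its *answer* is the set of plants in $B$ that serve at least one of them. A *cell of level $L$* is obtained by prescribing $B$, the set $S\setminus B$, and the answers to at most $3L$ questions of total size at most $e=3\eta\delta p/L$.

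The questions and answers form a subset of $[3L]\times(P\sqcup D)$ of size at most $2e$. There are at most $2^{4eL}=2^{0.12\delta p}$ such subsets. There are $2^{o(p)}$ choices of $B$, and $|B|\ge\delta p/4$. Thus there are at most
$$2^{p-\delta p/8}\tag{3.1}$$
cells of level $L$, and this family does not depend on the inequality. Call the pair $(B,S\setminus B)$ *settled* if questions can be chosen adaptively, within these limits, so that every resulting cell is certified.

Now fix an inequality. Call a list *small* if it has at most $2^{L_1}$ plants. Two plants determine one direction, so for some direction only $O(d/q)=o(p)$ small lists have two plants on one line. Use this direction, and call those lists *irregular*. Discard the lines that meet more than $2^{L_1+1}d/q$ small lists. At least $q/2$ lines remain.

Give the remaining lines independent uniform labels in $[0,1]$, and let $B_L$ be the union of those with label at most $2^{-L}$. The labelling is *admissible* if every $B_L$ has at least $2^{-L}q/4$ lines. This fails with probability $2^{-\Omega(q)}$.

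**Lemma 3.2.** *There is $\gamma=\gamma(C)>0$ such that, if $c(S)\le\beta+\zeta p$, then for a random admissible labelling some pair $(B_L,S\setminus B_L)$ is settled with probability at least $1-2^{-\gamma q}$.*

**Proof.** It suffices to estimate probabilities before conditioning on admissibility.

*The lists missed by $S$.* Among their destinations, take a maximal family of disjoint pairs with intersecting lists. Opening one common plant per pair lowers $c(S)$ by at least the number of pairs, so there are at most $\zeta p$ pairs. Delete them, and delete the destinations with irregular lists. The remaining set $J_0$ has pairwise disjoint lists.

We have $\sum_L2^L\min(1,4^{-L}\ell^2)\le4\ell$ for every $\ell$, and $\sum_{j\in J_0}|T_j|\le p$. Hence some level satisfies
$$\sum_{j\in J_0}\min(1,\delta^2|T_j|^2)\le\eta\delta p/L .$$
Fix this level and put $B=B_L$. Let $E_0$ consist of the $j\in J_0$ with $|T_j\cap B|\ge2$. The displayed sum bounds the mean of $|E_0|$, and one label affects $|E_0|$ by at most $q$. By the bounded differences inequality, $|E_0|\le2\eta\delta p/L$ except with probability $2^{-\Omega(q)}$.

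*The open plants.* Let $M$ consist of the $u\in S\cap I$ that are not the only member of $S$ in any list of length at most $\delta^{-1/2}$. Put $\theta=\delta^{1/5}$. Remove each plant of $M$ from $S$ with probability $\theta$, and then add each plant of $I$ with probability $\theta^2$.

A list of length at most $\delta^{-1/2}$ that met $S$ is now missed with probability at most $\theta^2$. A longer list is missed with probability at most $\exp(-\delta^{-1/10})\le\theta^2$. Therefore
$$\beta\le c(S)-\theta|M|+\theta^2(p+d),$$
which gives $|M|\le\delta^{1/6}p$.

For each $u\in(S\cap I)\setminus M$, choose a list $T_{j(u)}$ witnessing $u\notin M$. Call $u\in S\cap I\cap B$ *bad* if $u\in M$ or $|T_{j(u)}\cap B|\ge2$. The expected number of bad plants is at most $(\delta^{7/6}+\delta^{3/2}+o(1))p$. Because of the lines we discarded, one label affects this number by $O(q)$. So it is at most $2\delta^{7/6}p$ except with probability $2^{-\Omega(q)}$. Assume that both bounds hold.

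*The certificate.* Consider all points whose open set agrees with $S$ outside $B$. Call a plant *forced* if it is a member of $S\cap I\cap B$ that is not bad, or the only member of $T_j\cap B$ for some $j\in J_0$. Each forced plant $u$ has its own destination $j$ that no other plant of $T_j$ can serve. The terms of $u$ and $j$ in (2.1) then add up to
$$1+(1-x_{uj}-y_u).$$

Let $O\subseteq I$ consist of the plants that are forced or known to be open. Let $U$ consist of destinations known not to be served from their lists, starting with the $j\in J_0$ whose lists miss $B$. The destinations of forced plants will never enter $U$. By (2.1), the current cell is certified once $|O|+|U|\ge\beta$.

First ask the question $E_0$. Each of its members either enters $U$ or contributes a different new plant to $O$. Whatever the answer, we then have
$$|O|+|U|\ge c(S)-2\delta^{7/6}p-2\zeta p-o(p)\ge\beta-\Delta,\qquad \Delta=\lceil3\delta^{7/6}p\rceil .$$

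Call $j\in J\setminus U$ *pending* if $T_j\cap O=\emptyset$. If nothing is pending, then $|O|+|U|\ge c(O)\ge\beta$. If at most $200\Delta L$ destinations are pending, ask them all, after which none is pending.

Otherwise, ask a set of at most $200\Delta L$ pending destinations with the following property: every set of fewer than $\Delta$ plants that misses at least half of the pending lists also misses at least $\Delta$ lists in the question. An independent sample of expected size $100\Delta L$ has this property and the required size with positive probability. Indeed, there are at most $2^{2L\Delta}$ sets of plants to consider, and each fails with probability at most $\exp(-6\Delta L)$ by Chernoff's bound.

The answer either raises $|O|+|U|$ by at least $\Delta$, which certifies the cell, or halves the number of pending destinations. So at most $2L$ questions follow $E_0$. Their total size is at most $400\Delta L^2\le\eta\delta p/L$. ∎

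**Proof of Theorem 3.1.** Put $a=\lceil\psi q\rceil$ and $m=2^{L_1+2}ad/q$, where $\psi>0$ is a constant so small that
$$m+aq\le\zeta p,\qquad \binom qa\le2^{\gamma q/2}.$$

Fix an admissible labelling. For each point, go to the first level at which it is settled, and ask the questions for that level. The sets $B_L$ decrease, so the decisions at earlier levels are determined by $S\setminus B_L$. This partitions the settled points into certified cells.

For any other point, let $B_*$ be the union of the $a$ lines of $B_{L_1}$ that serve the fewest destinations, with ties broken by a fixed rule. These lines serve at most $m$ destinations. A *final cell* prescribes $B_{L_1}$, $B_*$, the number served by $B_*$, and $S\setminus B_*$.

On a final cell, a destination whose list misses $S\setminus B_*$ can be served from its list only by $B_*$. Hence, by (2.1), the cell is certified if $c(S\setminus B_*)\ge\beta+m$. On any cell, $\sigma+p$ is a nonnegative combination of basic functions, since $\beta\le p$.

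Let $\mathcal C$ be the cone generated by the following functions, over all directions:

- basic functions multiplied by indicators of cells, including final cells;
- indicators that prescribe $S\setminus B'$, where $B'$ is a union of $a$ parallel lines;
- the same indicators multiplied by $\mathbf 1[B_*\ne B']$, for each possible $B_{L_1}$.

By (3.1) and $aq\ge\psi p$, there are at most $2^{(1-c_0)p}$ generators for some $c_0>0$.

Let $u_{B'}$ indicate that $B'\subseteq B_{L_1}$, no level is settled, and $c(S\setminus B')<\beta+m$. It depends only on $S\setminus B'$. The partition above shows that $\sigma+p\sum_{B'}u_{B'}\in\mathcal C$. The same holds for the averages $\bar u_{B'}$ over admissible labellings.

If $u_{B'}=1$, then $c(S)\le\beta+m+aq\le\beta+\zeta p$. So Lemma 3.2 gives $\bar u_{B'}\le2^{-\gamma q}$ everywhere, and therefore $2^{-\gamma q}-\bar u_{B'}\in\mathcal C$. Consequently $\sigma+p\binom qa2^{-\gamma q}\in\mathcal C$. The constant is below $1/2$ for large $q$, and Lemma 2.1 applies. ∎

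## 4. A family of valid inequalities

We turn to the lower bound, and reuse the letters that were local to Section 3. Fix $0<\varepsilon<1/3$. Choose integers $a,b$ with
$$2^{b+1}\le\binom{2a}{a},\qquad b\ge2a(1-\varepsilon).$$

Divide the plants into consecutive *districts* of size $2a$, and attach $b$ *elements* to each district. There are $n=bp/(2a)$ elements. For $Y\in\{0,1\}^n$ of odd weight, the *word* of a district consists of its $b$ bits and the parity of all bits up to and including that district. Represent the possible words by distinct $a$-subsets of the district, called *codewords*. Let $S(Y)$ be the open set obtained by closing the codeword of each word. It has $p/2$ plants.

A *clause* is a set of plants that may be used as a list. The *standing clauses* are:

- the $(a+1)$-subsets of each district, and its $a$-subsets that are not codewords;
- the unions of codewords of two consecutive districts whose parity bits are inconsistent;
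- the codewords of the first district with an incorrect parity bit, and those of the last district with parity bit 0.

Every $k$-set $A$ of elements also has its own clauses. For each choice of words on the districts meeting $A$ that gives $A$ odd weight, take the union of their codewords. Clauses belonging to different sets $A$ are regarded as distinct.

Given a partition $\mathcal P$ of the elements into $k$-sets, the standing clauses and the clauses of its parts are called *active*.

**Lemma 4.1.** *No set of at most $p/2$ plants meets all active clauses. The number of active clauses missed by $S(Y)$ equals the number of parts with odd weight under $Y$.*

**Proof.** A set of at most $p/2$ plants that meets the standing clauses has exactly $a$ plants in each district, and equals $S(Y)$ for some odd $Y$. Such a set misses one clause of each odd part and no other active clause. At least one part is odd. ∎

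Giving the active clauses to distinct destinations as lists thus produces a covering inequality with $I=P$ and $\beta=p/2+1$.

The *pointer* of a clause is its first plant in $S(Y)$. If it has none, the pointer is the first open plant in the first district that it meets. The pointer depends only on the words of the districts meeting the clause.

### Blocks

Put $\delta=\varepsilon/30$. By the existence of bounded-degree expanders [14], there is $r=r(\delta)$ with the following property. For arbitrarily large $s$, there are permutations $\varphi_1,\dots,\varphi_r$ of $[s]$ whose average permutation matrix has second singular value at most $\delta$.

Let $k$ be a multiple of $rb$. A *block* has $s$ *groups* of $k$ elements each, and $s$ *positions*. Let $\mathcal X$ be the set of ways to give each element an *offset* in $[r]$ so that every offset occurs $k/r$ times in every group. An element of group $w$ with offset $o$ goes to position $\varphi_o(w)$, and we say that $w$ *feeds* these $r$ positions.

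Each $\xi\in\mathcal X$ thus places a part of size $k$ in every position. A *potential part* is a $k$-subset of the union of the groups feeding one position. For $\omega\in\{0,1\}^{sk}$, the *pattern* $z(\xi,\omega)\in\{0,1\}^s$ lists the parities of the parts. Put
$$H=\log|\mathcal X|+sk .$$
Each pattern arises from $2^{H-s}$ pairs. For fixed $s$ we have $H=sk(1+\log r)-o(k)$.

### The random experiment

Fix an integer $t_0$ and a number $\eta>0$. We choose $s$, $k$, $m$ and $N$ successively, each large in terms of everything before it, and put $n=Nsk$. From now on, $o(1)$ denotes a quantity that becomes arbitrarily small in this way, with $s$ fixed.

Let $D_0$, independent of $m$ and $N$, bound the number of standing clauses and clauses of potential parts that meet one district. Put $d=(m+1)^2D_0^2p$. **Assume that all covering inequalities admit a nonnegative factorization**
$$\sigma(x,y)+\tfrac12=\sum_\rho f_\rho(\sigma)\,g_\rho(x,y)\quad\text{with at most }2^{(1-\varepsilon)n}\text{ terms.}\tag{4.1}$$

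For a pattern $z$ of odd weight $t\le t_0$, perform the following experiment.

1) Divide the elements uniformly at random into the groups of $N$ blocks. Independently for each block, choose $(X_i,Y_i)$ uniformly among the pairs with pattern $0$ if $i<N$, and with pattern $z$ if $i=N$. Then $X=(X_i)$ defines a partition $\mathcal P$, and $Y=(Y_i)$ has odd weight.

2) Give every plant of $S(Y)$ zones $0,\dots,m$, each with $D_0$ *slots*. Choose a uniformly random injection $\Phi$ from the slots to the destinations. Each open plant serves the images of its slots, and other destinations are not served. This defines a point.

3) Place the active clauses, in a fixed order, in zone 0 of their pointers. Place the clauses of the other potential parts in zone 1 of their pointers. The image of a clause's slot is its *name*. The names of the active clauses define a covering inequality. By Lemma 4.1, its slack at the point is $t-1$.

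4) Choose an index $R$ with probability proportional to its term in (4.1).

We record two properties.

**(A)** Given $\mathcal P$ and $Y$, the positions of the parts and the offsets within them are uniformly distributed, subject to the offsets being balanced and the odd parts occupying the positions specified by $z$. They are independent of $\Phi$, the point, the inequality and $R$.

**(B)** Let $\Gamma$ consist of the groups and all names. Given the groups, the names form a uniform injection, so $\Gamma$ is independent of $(X,Y)$. Given $(\Gamma,X,Y)$, the point is uniform subject to its open set, the number of destinations per open plant, and every name being served by its pointer. This law does not involve $X$. The same description holds if the inactive clauses are placed in other free slots of their pointers.

For fixed $\Gamma$, property (B) lets us average (4.1) over the point. Keeping the letters $f_\rho,g_\rho$, we obtain, for all $X$ and all odd $Y$,
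$$\sum_\rho f_\rho(X)g_\rho(Y)=\#\{\text{odd parts}\}-\tfrac12 .\tag{4.2}$$
Given $(\Gamma,X,Y)$, the law of $R$ is proportional to these terms. Set $g_\rho(Y)=0$ for even $Y$.

A district is *marked* if it meets an odd part. Let $R'$ consist of $R$, the odd parts, the words of the marked districts, and the set of destinations served by each plant in those districts. Given $R$, it has $n^{O(1)}$ possible values, where the exponent does not depend on $N$.

Fix $i<N$, and let $W$ be the set of elements in blocks $i$ and $N$. The inactive clauses of the potential parts in $W$ are called *spare*. Consider the following *ideal rule* for naming them.

- Suppose that the potential part meets an odd part and the pointer lies in a marked district. Draw the name without replacement from the destinations served by the pointer, omitting the names of standing clauses, of clauses of other blocks, and of clauses of odd parts.
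- Give every other spare clause an independent uniform destination.

**Lemma 4.2.** *Using the ideal rule changes the joint law of $(\Gamma,X,Y,R')$ by $o(1)$ in total variation.*

**Proof.** By (A), with probability $1-o(1)$ no even part in $W$ meets a marked district. In that case, the first item of the rule is the true conditional law of all spare names with pointers in marked districts. These names are conditionally independent of the other spare names, since $R'$ specifies the sets from which they are drawn.

To treat the other names, move all spare clauses to zone 2, as (B) permits. Let $\Phi_j$ be the restriction of $\Phi$ to zone $j$. We measure relative entropy with respect to independent uniform destinations.

There are $M=(m+1)D_0p/2$ slots, so a uniform injection has relative entropy at most $M^2/d\le p/4$. Conditioning on $R'$ adds at most the entropy of $R'$ on average. Thus, given $(\mathcal P,Y,R')$, the expected relative entropy of $\Phi$ is at most $2p$.

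Relative entropy with respect to a product law is superadditive, and zones $2,\dots,m$ are exchangeable. Hence, given $(\mathcal P,Y,R',\Phi_0,\Phi_1)$, the expected relative entropy of $\Phi_2$ is at most $2p/(m-1)$.

By (A), the positions and offsets of the parts are conditionally independent of $\Phi_2$, and an unmarked district meets $W$ with probability at most $2sb/(Ns-t)$. Shearer's inequality now bounds the expected relative entropy of $\Phi_2$ on the unmarked districts meeting $W$ by
$$\frac{2sb}{Ns-t}\cdot\frac{2p}{m-1}=O(ask/m)=o(1).$$
The conditioning, together with the positions and offsets, determines all of $(\Gamma,X,Y,R')$ except the spare names. Pinsker's inequality completes the proof. ∎

## 5. Reduction to a single block

For finite random variables, let $h(U\mid V)=-\log\Pr(U\mid V)$, evaluated at the actual outcome. We use three elementary facts.

**(H1)** For any conditional law $\mu$, Markov's inequality gives $h(U\mid V)\le-\log\mu(U\mid V)+\lambda$ except with probability $2^{-\lambda}$. In particular, $h(U\mid V,Z)\le h(U\mid V)+\lambda$ with the same exception.

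**(H2)** If $Z$ has at most $2^\Lambda$ values for each value of $V$, then $|h(U\mid V,Z)-h(U\mid V)|\le\Lambda+\lambda$ except with probability $2^{1-\lambda}$. Indeed, the difference is $h(Z\mid U,V)-h(Z\mid V)$, and (H1) applies to both terms.

**(H3)** If two joint laws are at total variation distance $o(1)$, their values of $h(U\mid V)$ differ by at most 2 with probability $1-o(1)$.

A bar will denote the normalization of a nonnegative function to a probability law. Define
$$e_i=h(X_i,Y_i\mid R',\Gamma,X_{<i},Y_{>i}),$$
$$\hat e_i=-\log\bar f_R(X_i\mid X_{<i})-\log\bar g_R(Y_i\mid Y_{>i}).$$
Given $R$ and $\Gamma$, the estimate $\hat e_i$ is a function of $X$ plus a function of $Y$.

**Lemma 5.1.** *We have $\sum_i\mathbb E|\hat e_i-e_i|=O(sN)$. With probability $1-o(1)$, at least a fraction $\varepsilon/4$ of the indices $i<N$ satisfy*
$$\hat e_i\ge H-(1-\varepsilon/2)sk .\tag{5.1}$$

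**Proof.** Fix $\Gamma$, and let $w_\rho$ be the mean of $f_\rho g_\rho$ over all $2^{NH}$ pairs. By (4.2), $\sum_\rho w_\rho\le sN$ and
$$\Pr(\rho,X,Y)\le2^{sN+1}w_\rho\,\bar f_\rho(X)\bar g_\rho(Y).$$
By Jensen's inequality, the expected relative entropy of $(X,Y)$ given $R$, with respect to $\bar f_R\otimes\bar g_R$, is at most $sN+1+\log(sN)$. Replacing $R$ by $R'$ adds $O(\log n)$, so the result is at most $2sN$.

The mean of $\hat e_i-e_i$ is the sum of two conditional relative entropies: that of $X_i$ given $(X_{<i},Y_{>i})$, and that of $Y_i$ given $(X_{\le i},Y_{>i})$. By convexity, they do not decrease if we also condition on all of $Y$ in the first and all of $X$ in the second. The chain rule then gives $\sum_i\mathbb E(\hat e_i-e_i)\le4sN$. By (H1), $\mathbb E(e_i-\hat e_i)_+\le2$. This proves the first assertion.

The pair $(X,Y)$ is uniform on $2^{N(H-s)}$ outcomes, and a probability law has at most $2^u$ outcomes of mass at least $2^{-u}$. A union bound over $\rho$ therefore shows that, except with probability $2^{-k}$,
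$$\sum_i\hat e_i=-\log\bar f_R(X)\bar g_R(Y)\ge N(H-s)-(1-\varepsilon)n-k .$$
Also $\mathbb E(e_i-H)_+\le2$ by (H1). So the first assertion gives $\sum_i(\hat e_i-H)_+\le kN$ with probability $1-o(1)$. Together,
$$\sum_i(H-\hat e_i)_+\le(1-\varepsilon+3/s)Nsk .$$
For large $s$, at most $(1-\varepsilon/3)N$ indices can violate (5.1). ∎

We next transfer this estimate to the block containing the odd parts. For $i<N$, put
$$e_i'=h(X_N,Y_N\mid R',\Gamma,X_{<i},Y_i,\dots,Y_{N-1}).$$

**Lemma 5.2.** *We have $\Pr(|e_i'-e_i|>\varepsilon sk/8)=O(\log^2s/s)+o(1)$, where the implied constant depends only on $\varepsilon$ and $t_0$.*

**Proof.** By Lemma 4.2 and (H3), we may use the ideal rule. Number the $2s$ parts in $W$ by their positions. An *arrangement* $\pi$ places these parts, with their offsets, in the positions of a first and a second block. It thereby determines groups and potential parts.

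Draw the independent spare names once for every $k$-subset of $W$. Draw the other spare names once for each possible family of potential parts. All arrangements are then defined on one probability space.

Let $K$ consist of $R'$, the names of the standing clauses, the groups and names of the other blocks, $X_{<i}$, and $Y_{i+1},\dots,Y_{N-1}$. Let $E(\pi)$ be the value of $h$ for the offsets and bits of the first block, given $K$, the groups and names of both blocks, and the bits of the second block. The original arrangement $\pi_0$, with block $i$ first, gives $e_i$. Interchanging the blocks gives an arrangement $\pi_1$ with $E(\pi_1)=e_i'$.

Suppose that $\pi$ and $\pi'$ differ by interchanging two parts. Call a position *near* if a group feeding it also feeds one of the two interchanged positions or the position of an odd part. There are at most $(t_0+2)r^2$ near positions.

Let $Z$ specify the parts in near positions, their offsets, and the words of all districts meeting the groups that feed near positions. The union of these groups is the same for $\pi$ and $\pi'$. Under either conditioning, $Z$ has $2^{O(k\log s)}$ values.

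Given $Z$, the groups and the second block's bits under $\pi$ determine those under $\pi'$, and conversely. The same then holds for the offsets and bits of the first block. The names under either arrangement are of three kinds:

- names belonging to potential parts of positions that are not near, which agree for $\pi$ and $\pi'$;
- names belonging to the actual parts in near positions, which also agree;
- the remaining spare names, which are drawn with fresh randomness from a law determined by the rest of the conditioning.

Names of the third kind can be omitted without changing $h$. Thus $E(\pi)$ and $E(\pi')$ become equal when $Z$ is added to their conditionings. By (H2) with $\lambda=k$ and a union bound, with probability $1-o(1)$ we have
$$|E(\pi)-E(\pi')|\le\Lambda=O(k\log s)\tag{5.2}$$
for all such pairs $\pi,\pi'$.

Let $\mu_0$ and $\mu_1$ be the averages of $E$ over all permutations of the even parts in $\pi_0$ and $\pi_1$, respectively. Under (5.2), we have $|\mu_0-\mu_1|\le t\Lambda$. Exposing a uniform permutation one entry at a time gives a martingale with increments at most $\Lambda$, so each of the two variances is at most $2s\Lambda^2$.

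By (A), the even parts are exchangeable, and the event (5.2) is invariant under renumbering them. Chebyshev's inequality therefore gives, for $j=0,1$,
$$\Pr(|E(\pi_j)-\mu_j|>\varepsilon sk/24)=O(\log^2s/s)+o(1).$$
Finally, $t\Lambda\le\varepsilon sk/24$ for large $s$. ∎

For nonnegative functions $F$ on $\mathcal X$ and $G$ on $\{0,1\}^{sk}$, call a pair $(\xi,\omega)$ *light* if
$$\bar F(\xi)\bar G(\omega)\le2^{(1-\varepsilon/4)sk-H}.$$

**Theorem 5.3.** *Under assumption (4.1), there are finitely many nonnegative functions $F_\theta,G_\theta$, with $G_\theta$ zero on vectors of even weight, such that*
$$\sum_\theta F_\theta(\xi)G_\theta(\omega)=|z(\xi,\omega)|-\tfrac12\qquad(\omega\text{ odd}).\tag{5.3}$$
*Moreover, sum (5.3) over all pairs with a given odd pattern of weight at most $t_0$. The terms in which the pair is not light for $(F_\theta,G_\theta)$ contribute at most a fraction $\eta$ of the sum.*

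**Proof.** Before choosing $s$, fix $\ell$ with $(1-\varepsilon/4)^\ell<\eta/4$. Draw $\ell$ independent uniform *candidates* from $[N-1]$. For each candidate $i$, record the two terms of $\hat e_i$, truncated at $H$ and rounded down. Given $R$, $\Gamma$ and the candidates, the record consists of a function of $X$ and a function of $Y$. It has at most $(H+1)^{2\ell}\le2^k$ values.

Select the first candidate $i$ with the largest recorded sum. Let $\Theta$ consist of $\Gamma$, $R$, the candidates, the record, $X_{<i}$, and $Y_i,\dots,Y_{N-1}$.

For a value $\theta$ with index $\rho$, hold $X_N=\xi$ and $Y_N=\omega$ fixed. Multiply $f_\rho(X)g_\rho(Y)$ by the indicator of the remaining data in $\theta$, and average over $\Gamma$, the candidates and the first $N-1$ blocks. Given $\Gamma$, $X_{<i}$ and $Y_i,\dots,Y_{N-1}$, the vectors $(X_i,\dots,X_{N-1})$ and $Y_{<i}$ are independent. So this average is a product $F_\theta(\xi)G_\theta(\omega)$. It does not depend on $z$, and (4.2) gives (5.3). We discard zero products.

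In the experiment with pattern $z$, the probability of $(\theta,\xi,\omega)$ is proportional to $F_\theta(\xi)G_\theta(\omega)$. Apply Lemmas 5.1 and 5.2 to all candidates. With probability at least $1-\eta/2$, the selected candidate satisfies
$$e_i'\ge H-(1-3\varepsilon/8)sk-k-2 .$$
By (H1) and (H2), again applied to all candidates, replacing $R'$ by $R$ and conditioning on the record lose at most $3k$, except with probability $o(1)$. For large $s$, we obtain
$$h(X_N,Y_N\mid\Theta)\ge H-(1-\varepsilon/4)sk$$
with probability at least $1-\eta$. The law on the left is $\bar F_\Theta\otimes\bar G_\Theta$ conditioned on the pattern. Conditioning only increases the probability of the actual pair, so that pair is light. ∎

## 6. Formulations for the case of many destinations ($d\ge Cp$)

Call a set $K$ of positions *large* if $|K|=\lceil(1/2+\delta)s\rceil$. A measure on patterns is *$K$-invariant* if it is unchanged by adding, modulo 2, any vector of even weight supported on $K$.

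**Lemma 6.1.** *Every product law $\bar F\otimes\bar G$ is a sum $\nu_0+\sum_{K\text{ large}}\nu_K$ of nonnegative measures with the following properties, uniformly in $F$ and $G$.*

*1) The light pairs have $\nu_0$-measure $o(1)$.*

*2) The measure on patterns induced by $\nu_K$ is within $o(1)$ of a nonnegative $K$-invariant measure.*

**Proof.** Order the $sk$ elements. Let $p_j$ be the law of $\xi_j$ given $\xi_{<j}$, and let $q_j$ be the law of $\omega_j$ given $\omega_{>j}$. Put $\tau=1/\log k$.

For distinct positions $u,v$, let $c_{uv}(\xi,\omega)$ count the elements $j$ such that both values of $q_j$ are at least $\tau$, and $p_j$ sends $j$ to each of $u$ and $v$ with probability at least $\tau$. Join $u$ and $v$ if $c_{uv}\ge\sqrt k$.

Partition the pairs according to the vector $c=(c_{uv})$. If a component of its graph contains a large set, assign the class to one such set $K$. The classes assigned to $K$ form $\nu_K$, and the remaining classes form $\nu_0$.

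*Proof of 2).* Let $V$ be a set of positions that separates $u$ from $v$, and put
$$\chi_V=(-1)^{\sum_{w\in V}z_w}=\prod_j(-1)^{\omega_j\mathbf 1[j\text{ goes to }V]} .$$
For fixed $(\xi_{<j},\omega_{>j})$, regard the $j$th factor as the kernel of an operator from $L^2(q_j)$ to $L^2(p_j)$. Let $\alpha$ be the probability that $j$ goes to $V$. The two squared singular values have sum 1 and product $4\alpha(1-\alpha)q_j(0)q_j(1)$. The norm is therefore at most 1, and it is at most $(1-\tau^2)^{1/2}$ when $j$ is counted by $c_{uv}$.

We may divide the latter kernels by $(1-\tau^2)^{1/2}$, and multiply every kernel by a complex number of modulus 1 depending on $(\xi_{<j},\omega_{>j})$. The resulting kernels $A_j$ still have norm at most 1. Put $\psi_0=1$ and
$$\psi_j(\xi_{\le j},\omega_{>j})=\sum_{\omega_j}q_j(\omega_j)\,A_j\,\psi_{j-1}(\xi_{<j},\omega_{\ge j}).$$
Then $\mathbb E|\psi_j|^2$ is nonincreasing in $j$, so $|\mathbb E\prod_jA_j|=|\mathbb E\psi_{sk}|\le1$. In particular, for every real vector $\vartheta$,
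$$\big|\mathbb E\big[\chi_V\,(1-\tau^2)^{-c_{uv}/2}\exp(\mathrm i\langle\vartheta,c\rangle)\big]\big|\le1 .$$
Fourier inversion in $\vartheta$ gives, for each value $c^0$,
$$\big|\mathbb E\big[\chi_V\mathbf 1[c=c^0]\big]\big|\le(1-\tau^2)^{c^0_{uv}/2}.$$

If $V$ splits $K$, it separates the ends of some edge in the graph of every class assigned to $K$. The number of classes is polynomial in $k$, and each contributes at most $\exp(-\tau^2\sqrt k/2)$. Hence the Fourier coefficient of $\nu_K$ at $V$ is $o(1)$. Averaging over the even vectors supported on $K$ removes exactly these coefficients, which proves 2).

*Proof of 1).* Write $\operatorname{Ent}$ for Shannon entropy. By Chebyshev's inequality for two martingales whose increments have bounded variance, with probability $1-o(1)$,
$$-\log\bar F(\xi)\bar G(\omega)=\sum_j\big(\operatorname{Ent}(p_j)+\operatorname{Ent}(q_j)\big)+o(k).\tag{6.1}$$

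Consider a pair belonging to $\nu_0$. For a group $w$ and a component $Q$, let $\mu_w(Q)$ be the fraction of offsets that send $w$ into $Q$, and put $\mu_w=\max_Q\mu_w(Q)$. The singular value bound gives
$$\frac1s\sum_w\sum_Q\big(\mu_w(Q)-|Q|/s\big)^2\le\delta^2 .$$
Every component has $|Q|/s\le1/2+\delta$. Hence the average of $(\mu_w-1/2)_+$ is at most $2\delta$.

Apart from at most $s^2\sqrt k$ exceptions, every element $j$ is of one of two kinds. In the first, $q_j$ has a value below $\tau$, and the term of $j$ in (6.1) is at most $\log r+o(1)$. In the second, all positions with $p_j$-probability at least $\tau$ lie in one component. Its term is then at most $\log(2r\mu_w)+o(1)$, where $w$ is its group.

In both cases the term is at most $\log r+3(\mu_w-1/2)_++o(1)$. Thus (6.1) is at most $sk(\log r+6\delta)+o(k)$. For a light pair it is at least $sk(\log r+\varepsilon/4)-o(k)$. Since $6\delta<\varepsilon/4$, a pair of $\nu_0$ that satisfies (6.1) is not light. ∎

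**Lemma 6.2.** *Let $0<\alpha<1/2$ and $\lambda=1-\alpha$. No nonnegative sequence $(u_j)$ satisfies*
$$\sum_{j=0}^tu_j\binom tj\alpha^j\lambda^{t-j}=t-\tfrac12\qquad\text{for every odd }t.\tag{6.2}$$

**Proof.** Taking an odd $t$ nearest to $j/\alpha$ shows that $u_j$ grows at most polynomially. Put $v_j=u_j-j/\alpha+1/2$. Then $v_0>0$, and the sum in (6.2) with $v_j$ in place of $u_j$ vanishes for odd $t$. The function
$$\Psi(w)=\sum_{j\ge0}\frac{v_j\alpha^j}{(w-\lambda)^{j+1}}$$
is analytic for $|w-\lambda|>\alpha$, and in particular for $\operatorname{Re}w<\lambda-\alpha$. For $|w|>1$,
$$\Psi(w)=\sum_{t\ge0}w^{-t-1}\sum_jv_j\binom tj\alpha^j\lambda^{t-j}.$$
Only even $t$ contribute, so $\Psi(w)=-\Psi(-w)$ there. Since $\lambda-\alpha>0$, this identity extends $\Psi$ to an entire function. It tends to zero at infinity, and so vanishes by Liouville's theorem. This contradicts $v_0>0$. ∎

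**Theorem 6.3.** *For every $\varepsilon_0>0$ there is $C$ such that*
$$\operatorname{xc}(L_I^{pd})\ge\kappa(p,d)\ge2^{(1-\varepsilon_0)p}$$
*whenever $d\ge Cp$ and $p$ is sufficiently large.*

**Proof.** We may assume $\varepsilon_0<1$. Put $\varepsilon=\varepsilon_0/3$, and suppose that the assertion fails for every $C$. We have $n\ge(1-\varepsilon)p$ and $(1-\varepsilon)^2>1-\varepsilon_0$. By monotonicity and Lemma 2.1, for every choice of $s,k,m$, assumption (4.1) then holds for arbitrarily large $N$.

Fix $t_0$ and $\eta$, and apply Lemma 6.1 to every product in Theorem 5.3. Multiply its decomposition by $2^{s-H}\sum_{\xi,\omega}F_\theta(\xi)G_\theta(\omega)$. By (5.3), these multipliers add up to at most $s2^s$. Summing over $\theta$, we obtain nonnegative $K$-invariant functions $U_K$ such that
$$\Big||z|-\tfrac12-\sum_KU_K(z)\Big|\le t_0\eta+o(1)$$
for every odd pattern $z$ of weight at most $t_0$.

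On odd patterns, $U_K$ depends only on the coordinates outside $K$. Let $u_j\ge0$ be the sum over $K$ of its average value when those coordinates have weight $j$. Averaging over all patterns of odd weight $t\le t_0$ gives
$$\left|t-\tfrac12-\sum_{j\le t}u_j\frac{\binom{s-|K|}{j}\binom{|K|}{t-j}}{\binom st}\right|\le t_0\eta+o(1).$$

Now let $t_0\to\infty$, $t_0\eta\to0$ and $s\to\infty$, choosing the later parameters so that the $o(1)$ term also tends to zero. The fraction converges to $\binom tj\alpha^j(1-\alpha)^{t-j}$ with $\alpha=1/2-\delta$. Each $u_j$ stays bounded, as is seen by taking the odd $t\in\{j,j+1\}$. A diagonal subsequence converges to a nonnegative solution of (6.2), contrary to Lemma 6.2. ∎

**Corollary 6.4.** *Let $d=d(p)$. Then $\kappa(p,d)\ge2^{(1-o(1))p}$ as $p\to\infty$ if and only if $d/p\to\infty$. If $d/p\to\infty$ and $\log d=o(p)$, then*
$$\operatorname{xc}(L_I^{pd})=2^{(1+o(1))p}.$$

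**Proof.** Combine Theorems 3.1 and 6.3 with (2.2). ∎

**Remark 6.1.** Theorem 6.3 also holds when every destination must be served. In the experiment of Section 4, assign the destinations outside the image of $\Phi$ to the first open plant before evaluating $g_\rho$. The slack does not change.

**Remark 6.2.** The proof of Theorem 6.3 passes to a limit and gives no explicit value of $C$. We do not know whether Theorem 3.1 extends, for every $C$, from $\kappa(p,d)$ to $\operatorname{xc}(L_I^{pd})$.
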